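# NONCOOPERATIVE GAMES WITH NEARLY SUPERMODULAR PAYOFFS: THE COST OF INCREASING RESPONSES AND OF PURE EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

Games on a Euclidean sublattice with nested sections and sup-compact payoffs are considered. Each payoff may violate supermodularity in the player's own strategy by at most $\delta$, and increasing differences by at most $\gamma$. If strategies have $m$ coordinates and the feasible set is compact, or satisfies one of two weaker conditions, then a pure $((m-1)\delta+m\gamma)$-equilibrium exists. Examples show that this bound cannot be lowered for any $m$, $\delta$ and $\gamma$. For strategies in $\{0,\dots,k\}^m$, $m\ge4$, the worst-case regret of the best pure profile has order $(\delta+\gamma)\min\{m,\log(km)\}$, with constants independent of the number of players. The worst-case regret of the best increasing response has order $(\delta+\gamma)m$, even when $k=1$.

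*Keywords:* noncooperative game, approximate supermodularity, increasing response, Round–Robin optimization, approximate equilibrium point

*Classification:* 91A10

## 1. INTRODUCTION

The subject of this paper is how far supermodularity can be relaxed in a noncooperative game without losing its two usual consequences: increasing best responses and pure equilibrium points.

The question comes from Flores-Hernández and Montes-de-Oca [6]. They study games with sup-compact payoffs and nested sets of feasible strategies, and they propose to keep only superadditivity, that is, increasing differences between a player's strategy and those of the others. Supermodularity in the player's own strategy is deduced from it in Lemma 2.3 c) and Remark 3.1 a) of [6]. For vector strategies this deduction fails: $-a_1a_2$ is superadditive, since it does not involve the other players, but it is not supermodular. Hence it is natural to ask what a violation costs. Here each payoff may violate supermodularity by an additive amount $\delta$ and superadditivity by $\gamma$. The case $\gamma=0$ is the superadditive one.

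The exact theory is due to Topkis [12, 13] and Zhou [16]; see [15] for a recent treatment of coupled constraints. The ordinal conditions in [4, 9] preserve exact equilibria, so they do not cover additive violations, which can destroy every pure equilibrium however small they are. The closest quantitative antecedent is [5]. There, a function on $\{0,1\}^m$ with violation $\delta$ is made exactly submodular by a correction of size at most $\delta m^2/16$ which depends only on the number of ones. For $\gamma=0$, this and Topkis's theorem give a pure $\delta m^2/8$-equilibrium when all strategy sets are $\{0,1\}^m$. The same measure of violation appears in [1]. Neither [1] nor [5] is concerned with games.

Three results are obtained, all for sublattices with nested sections and sup-compact payoffs.

1. With strategies in $\mathbb R^m$ and a compact feasible set, there is a pure $((m-1)\delta+m\gamma)$-equilibrium. Certain noncompact sets are also allowed (Theorem 4.2). The bound is optimal, already for two players of whom one has a scalar strategy and an exactly supermodular payoff (Example 4.4).
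2. In a finite game whose strategy lattices have height at most $h$, there is a pure $(\delta+\gamma)(1+\frac52\log_2h)$-equilibrium, for any number of players (Theorem 4.3). For $m$ binary decisions this replaces $m^2$ by $\log m$. On every grid $\{0,\dots,k\}^m$ with $m\geq4$, the smaller of the two bounds has the optimal order (Corollary 4.6).
3. There is always an increasing response with regret at most $(\delta+\gamma)m$ (Theorem 3.1). This order is necessary even for binary decisions and quadratic payoffs (Example 3.2).

Thus, for binary decisions, equilibrium points are exponentially more robust than increasing responses. In particular, the second result cannot be obtained by applying Tarski's theorem to increasing responses. Its proof uses Brouwer's theorem.

Section 2 fixes the assumptions and proves three lemmas on lattices. Section 3 treats increasing responses, and Section 4 treats equilibrium points.

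## 2. NEARLY SUPERMODULAR GAMES

### 2.1. Terminology and assumptions

Vectors are ordered componentwise, with meet $\wedge$ and join $\vee$. For a nonnegative vector $a$, $|a|$ is the sum of its coordinates.

The notation for games follows [6]. There are $n\ge2$ players, and player $i$ chooses a vector in $\mathbb R^{m_i}$. The nonempty set of feasible joint strategies is $\mathbb K$. Its projection on the coordinates of player $i$ is $A_i$, and its projection on the remaining coordinates is $X_{-i}$. For $y\in X_{-i}$, let $A_i(y)=\{a:(y,a)\in\mathbb K\}$. The payoff of player $i$ at $(y,a)\in\mathbb K$ is $f_i(y,a)$.

**Assumption 2.1.** The set $\mathbb K$ is a sublattice, and the following hold for every player $i$.

a) If $y\le y'$ in $X_{-i}$, then one of $A_i(y)$ and $A_i(y')$ contains the other.

b) The set $\{a\in A_i(y):f_i(y,a)\ge s\}$ is compact for all $y\in X_{-i}$ and $s\in\mathbb R$.

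c) There are numbers $\delta_i,\gamma_i\ge0$, called *defects*, such that
$$f_i(y,a)+f_i(y,b)\le f_i(y,a\wedge b)+f_i(y,a\vee b)+\delta_i\tag{1}$$
for all $a,b\in A_i(y)$, and
$$f_i(y,b)-f_i(y,a)\le f_i(y',b)-f_i(y',a)+\gamma_i\tag{2}$$
whenever $y\le y'$, $a\le b$ and $a,b\in A_i(y)\cap A_i(y')$.

Parts a) and b) are implied by the hypotheses of Theorem 3.3 in [6], and they hold in every finite game in product form. Defects are upper bounds and need not be attained. Put $\eta_i=\delta_i+\gamma_i$. The index $i$ is omitted when the player is fixed.

By b), best responses exist. The *regret* of player $i$ is
$$R_i(y,a)=\max_{b\in A_i(y)}f_i(y,b)-f_i(y,a).$$
A point $x\in\mathbb K$ is an *$\varepsilon$-equilibrium* if $R_i(x)\le\varepsilon$ for all $i$. An *increasing response* of player $i$ is an increasing map $s$ on $X_{-i}$ with $s(y)\in A_i(y)$ for all $y$.

### 2.2. Some results on lattices

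**Lemma 2.2.** Under Assumption 2.1, fix a player and let $y\le y'$, $a\in A(y)$ and $b\in A(y')$. Then $a\wedge b\in A(y)$, $a\vee b\in A(y')$, and
$$f(y,a)+f(y',b)\le f(y,a\wedge b)+f(y',a\vee b)+\eta.\tag{3}$$
In particular, if $a$ is a best response to $y$, then
$$f(y',a\vee b)\ge f(y',b)-\eta.\tag{4}$$

*Proof.* Feasibility holds because $\mathbb K$ is a sublattice. If $A(y)\subset A(y')$, then (2) followed by (1) gives
$$f(y,a)-f(y,a\wedge b)\le f(y',a)-f(y',a\wedge b)+\gamma\le f(y',a\vee b)-f(y',b)+\eta.$$
If $A(y')\subset A(y)$, then (1) followed by (2) gives
$$f(y,a)-f(y,a\wedge b)\le f(y,a\vee b)-f(y,b)+\delta\le f(y',a\vee b)-f(y',b)+\eta.$$
If $a$ is a best response to $y$, the left-hand side is nonnegative, which gives (4). □

The next lemma transfers examples to full grids. It uses a device that is standard in submodular minimization (see [10]).

**Lemma 2.3.** Let $L_1,L_2$ be sublattices of $G=\{0,\dots,k\}^m$ containing $(k,\dots,k)$. For a strategy $a\in G$ of player $i$, let $\bar a$ be the least element of $L_i$ above $a$. Given a game on $L_1\times L_2$, there is a game on $G\times G$ with the same defects in which each player's regret at $(x_1,x_2)$ is at least the original regret at $(\bar x_1,\bar x_2)$.

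*Proof.* Take $C\ge\max f_i-\min f_i$ and define
$$\tilde f_i(y,a)=f_i(\bar y,\bar a)-C(|\bar a|-|a|).$$
The map $a\mapsto\bar a$ is increasing, so (2) is inherited.

For fixed $y$, the function $F(u)=f_i(\bar y,u)-C|u|$ is decreasing on $L_i$ and satisfies (1). Moreover, $\overline{a\vee b}=\bar a\vee\bar b$ and $\overline{a\wedge b}\le\bar a\wedge\bar b$. Hence $\tilde f_i(y,a)=F(\bar a)+C|a|$ satisfies (1).

Finally, $\tilde f_i(y,a)\le f_i(\bar y,\bar a)$, with equality for $a\in L_i$. This gives the comparison of regrets. □

The last lemma compares a random strategy with an increasing one that has the same mean. Its first step is the classical rearrangement for supermodular functions (see [11]). Its second step uses amplification by random meets and joins (see [14]), with an estimate taken from the analysis of channel polarization [2]. A weaker estimate of a related kind, linear in the dimension, is Theorem 2 of [1].

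**Lemma 2.4.** Let $h\ge1$, and let $Q$ be a sublattice of $\{1,\dots,T\}\times\{0,1\}^h$. Suppose that $F:Q\to\mathbb R$ satisfies
$$F(u)+F(v)\le F(u\wedge v)+F(u\vee v)+\eta\qquad(u,v\in Q).$$
Let $a^1\le\dots\le a^T$, with $(t,a^t)\in Q$ for all $t$. If $(\tau,W)$ is a random element of $Q$ with $\mathbb EW=\mathbb Ea^\tau$, then
$$\mathbb E\,[F(\tau,W)-F(\tau,a^\tau)]\le\eta\left(1+\tfrac52\log_2h\right).$$

*Proof.* Call a law $\mu$ of $(\tau,W)$ *balanced* if $\mathbb EW=\mathbb Ea^\tau$, and denote the expectation to be bounded by $\Phi(\mu)$. For balanced $\mu$, put
$$p_j=\mathbb EW_j,\qquad e_j=\mathbb P(W_j=1,a_j^\tau=0)=\mathbb P(W_j=0,a^\tau_j=1),\qquad\Psi(\mu)=\sum_{j=1}^h\sqrt{p_j(1-p_j)}.$$

*Step 1: $\Phi(\mu)\le\eta\Psi(\mu)$.* Suppose that $e_j>0$. Consider each point $u=(t,w)$ of the first event defining $e_j$ together with each point $v=(t',w')$ of the second. Since $a_j^t=0$ and $a_j^{t'}=1$, necessarily $t<t'$. For all these pairs simultaneously, move the mass $\mu(u)\mu(v)/e_j$ from $u$ to $u\wedge v$, and the same mass from $v$ to $u\vee v$.

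This operation preserves $\mathbb EW$ and the law of $\tau$. It makes $e_j$ zero, and it lowers $\mathbb EF(\tau,W)$ by at most $\eta e_j$. No other $e_l=\frac12\mathbb E|W_l-a_l^\tau|$ increases, because $a^t_l\le a^{t'}_l$ implies
$$|(w_l\wedge w_l')-a_l^t|+|(w_l\vee w'_l)-a_l^{t'}|\le|w_l-a_l^t|+|w'_l-a_l^{t'}|.$$
Once every coordinate has been treated, $W=a^\tau$ almost surely. Hence $\Phi(\mu)\le\eta\sum_je_j$. The claim follows from $e_j\le\min\{p_j,1-p_j\}\le\sqrt{p_j(1-p_j)}$.

*Step 2.* Let $U,V$ be independent with law $\mu$, and let $\mu^\wedge,\mu^\vee$ be the laws of $U\wedge V$ and $U\vee V$. Since $t\mapsto a^t$ is increasing, both laws are balanced, with $p_j$ replaced by $p_j^2$ and $2p_j-p_j^2$, respectively. The hypothesis on $F$ and the identity $\{t\wedge t',t\vee t'\}=\{t,t'\}$ give
$$\Phi(\mu)\le\tfrac12\left(\Phi(\mu^\wedge)+\Phi(\mu^\vee)\right)+\tfrac\eta2.$$
For $p\in[0,1]$, the Cauchy–Schwarz inequality gives
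$$\sqrt{p^2(1-p^2)}+\sqrt{(2p-p^2)(1-p)^2}=\sqrt{p(1-p)}\left(\sqrt{p(1+p)}+\sqrt{(1-p)(2-p)}\right)\le\sqrt{3p(1-p)}.$$
Therefore $\frac12(\Psi(\mu^\wedge)+\Psi(\mu^\vee))\le\frac{\sqrt3}2\Psi(\mu)$.

Iterate Step 2 $q$ times, and apply Step 1 to each of the $2^q$ resulting laws. Since $\Psi(\mu)\le h/2$,
$$\Phi(\mu)\le\frac\eta2\left(q+h\left(\sqrt3/2\right)^q\right).$$
Take $q=\lceil5\log_2h\rceil$. As $(\sqrt3/2)^5<1/2$, the right-hand side is at most $\eta(q+1)/2\le\eta(1+\frac52\log_2h)$. □

## 3. INCREASING APPROXIMATE BEST RESPONSES

### 3.1. An increasing response for player $i$

**Theorem 3.1.** Under Assumption 2.1, each player $i$ has an increasing response $s$ with $R_i(y,s(y))\le m_i\eta_i$ for all $y\in X_{-i}$.

*Proof.* Choose a best response $b(z)$ to each $z\in X_{-i}$, and fix $y$. For a finite set $Z\subset\{z\in X_{-i}:z\le y\}$ containing $y$, let $u_Z=\bigvee_{z\in Z}b(z)$.

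Each coordinate of $u_Z$ is attained by some $b(z)$, so $u_Z$ is the join of $b(y)$ with at most $m_i$ of these vectors. By (4), $u_Z$ belongs to the compact set $\{a\in A_i(y):R_i(y,a)\le m_i\eta_i\}$.

The family $\{u_Z\}$ is directed upwards. Hence its supremum
$$s(y)=\sup\{b(z):z\in X_{-i},\ z\le y\}$$
is its limit, and belongs to the same compact set. The map $s$ is increasing by its definition. □

### 3.2. Example

The order $m_i\eta_i$ is necessary even for binary decisions. The example is inspired by the fact that, on one layer of the cube, the negation of a variable is an increasing function of the others [3].

**Example 3.2.** Fix $d\ge1$ and $\delta,\gamma\ge0$, and put $q=\lfloor d/2\rfloor$ and $\eta=\delta+\gamma$. Player 1 chooses $(t,z)\in\{0,1\}^d\times\{0,1\}^d$. Player 2 chooses $y\in\{0,1\}^d$ and has payoff zero. Define
$$c_j(t)=2t_j-|t|+q-\tfrac12,\qquad H(t,z)=\sum_{j=1}^dz_jc_j(t).$$
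The payoff of player 1 is $-\ell$, where
$$\ell(y,t,z)=\delta\left(H(t,z)-\tfrac12|t|^2\right)+\gamma H(y,z)+M\sum_{j=1}^d(t_j-y_j)^2.$$
The constant $M>0$ is so large that every strategy with $t\ne y$ has regret greater than $\eta d$.

**Lemma 3.3.** In Example 3.2, player 1 has defects $(\delta,\gamma)$, and every increasing response of player 1 has regret at least $\eta d/8$ at some $y$.

*Proof.* Up to a linear function of $z$, $H$ is the bilinear form $\beta(t,z)=2\,t\cdot z-|t||z|$. If $u,v$ are binary vectors and $c=u\cdot v$, then $\beta(u,v)\le2c-c^2\le1$.

Given $(t,z)$ and $(t',z')$, put $u=(t-t')^+$, $u'=(t'-t)^+$, $v=(z-z')^+$ and $v'=(z'-z)^+$. For fixed $y$, the sum of the values of $\ell$ at the meet and the join of these two strategies, minus the sum of its values at the strategies themselves, is
$$\delta\left(\beta(u,v')+\beta(u',v)-|u||u'|\right).$$
This is at most $\delta$ if $u=0$ or $u'=0$, and at most $\delta(2-1)$ otherwise. Thus (1) holds.

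For $y\le y'$ and $(t,z)\le(t',z')$, the mixed difference of $\ell$ is
$$\gamma\beta(y'-y,z'-z)-2M(y'-y)\cdot(t'-t)\le\gamma.$$
Thus (2) holds.

Let $y\mapsto(t(y),z(y))$ be increasing. It may be assumed that $t(y)=y$ for all $y$. The regret at $y$ is then
$$\eta\sum_{j=1}^d\left(z_j(y)c_j(y)-\min\{0,c_j(y)\}\right),\tag{5}$$
a sum of nonnegative terms.

Consider the subgraph of the cube on the vertex set $V=\{y:|y|\in\{q,q+1\}\}$. If an edge joins $y$ to $y'\ge y$ in direction $j$, then $c_j(y)=-\frac12$ and $c_j(y')=\frac12$. Since $z_j(y)\le z_j(y')$, either $z_j(y)=0$ or $z_j(y')=1$. So the edge contributes $\eta/2$ to (5) at one of its endpoints, and different edges contribute through different terms.

Every vertex has degree at least $d/2$, so there are at least $d\,\#V/4$ edges. The average of (5) over $V$ is therefore at least $\eta d/8$. □

**Remark 3.4.** A payoff within uniform distance $\rho$ of a payoff with zero defects has an increasing response with regret at most $2\rho$, by Theorem 3.1. The payoff in Example 3.2 is therefore at distance at least $\eta d/16$ from every payoff with zero defects. Consequently, Theorem 4.3 below cannot be proved by uniformly approximating the game by a supermodular one.

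## 4. APPROXIMATION TO EQUILIBRIUM POINTS

### 4.1. Round–Robin optimization with joins

When the defects are positive, the Round–Robin algorithm of [6, 12] can cycle. The following variant forces it to be increasing.

**Algorithm 4.1.**

a) Let $x$ be the least element of $\mathbb K$.

b) For $i=1,\dots,n$ in turn, choose any best response $b$ to $x_{-i}$ and replace $x_i$ by $x_i\vee b$.

c) If step b) changed nothing, stop. Otherwise, repeat it.

**Theorem 4.2.** Suppose that Assumption 2.1 and one of the following conditions hold:

i) $\mathbb K$ has a least element, and every increasing sequence in $\mathbb K$ converges to a point of $\mathbb K$ (for instance, $\mathbb K$ is compact);

ii) $n=2$, and $A_1$ and $A_2$ are compact.

Put $\varepsilon_i=(m_i-1)\delta_i+m_i\gamma_i$. Then:

a) There is $x\in\mathbb K$ with $R_i(x)\le\varepsilon_i$ for all $i$.

b) If Algorithm 4.1 stops, as it must when $\mathbb K$ is finite, then it stops at such a point.

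c) Otherwise its iterates converge in $\mathbb K$. The limit is such a point if the payoffs are continuous and the correspondences $A_i(\cdot)$ are lower hemicontinuous.

*Proof.* Under ii), each $A_i$ is a compact sublattice and so has a least element. The meet of two feasible points containing these elements is the least element of $\mathbb K$. Thus the algorithm can start under either condition.

Let $\nu(w,a)$ be the number of coordinates $j$ with $w_j<a_j$. Define the nondecreasing function $c_i$ by $c_i(k)=k\eta_i$ for $0\le k<m_i$, and $c_i(m_i)=(m_i-1)\eta_i+\gamma_i=\varepsilon_i$. Call $x\in\mathbb K$ *safe* if
$$f_i(y,w\vee x_i)\ge f_i(y,w)-c_i(\nu(w,x_i))\tag{6}$$
for every $i$, every $y\in X_{-i}$ with $y\ge x_{-i}$, and every $w\in A_i(y)$. Here $w\vee x_i\in A_i(y)$ by Lemma 2.2.

The least element is safe. If $x$ is safe and $x_i\ge b$ for some best response $b$ to $x_{-i}$, then (6) with $y=x_{-i}$ and $w=b$ gives
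$$R_i(x)\le\varepsilon_i.\tag{7}$$

*An update preserves safety.* Let $x$ be safe, let $b$ be a best response to $x_{-i}$, and put $a=x_i$ and $a'=a\vee b$. It may be assumed that $a'\ne a$. The conditions (6) for the other players persist, since they now concern fewer vectors $y$. For player $i$, take $y\ge x_{-i}$ and $w\in A(y)$, and let $k=\nu(w,a')$. There are three cases.

- *$k=m$.* Then $w\le a'$, and both vectors belong to $A(x_{-i})\cap A(y)$ by Lemma 2.2. Since $a'\neq a$, one has $\nu(b,a)\le m-1$. Hence (6) gives $R(x_{-i},a')\le(m-1)\eta$. By (2),
$$f(y,a')-f(y,w)\ge f(x_{-i},a')-f(x_{-i},w)-\gamma\ge-(m-1)\eta-\gamma=-c(m).$$
- *$k<m$ and $w\vee a'=w\vee a$.* Then $\nu(w,a)=k$, and the required inequality is (6) for $x$.
- *$k<m$ and $w\vee a'\ne w\vee a$.* Then $b_j>\max\{w_j,a_j\}$ for some $j$. This coordinate is counted in $\nu(w,a')$ but not in $\nu(w\vee b,a)$, and every coordinate counted in the latter is counted in the former. So $\nu(w\vee b,a)\le k-1$. By (6) and (4),
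$$f(y,w\vee a')\ge f(y,w\vee b)-(k-1)\eta\ge f(y,w)-k\eta.$$

*An increasing sequence of safe points has a safe limit.* Let $\{x^l\}$ be such a sequence. Under i) or ii) it converges to a vector $x'$. Take $y\in X_{-i}$ with $y\ge x'_{-i}$, and $w\in A_i(y)$. Since $\nu(w,x_i^l)\le\nu(w,x_i')$, all the vectors $w\vee x_i^l$ lie in the compact set
$$\{a\in A_i(y):f_i(y,a)\ge f_i(y,w)-c_i(\nu(w,x_i'))\}.$$
So does their limit $w\vee x_i'$. Thus $x'$ satisfies (6).

Under i), $x'\in\mathbb K$ by hypothesis. Under ii), $x'_{-i}\in X_{-i}$ for $i=1,2$, so $y=x'_{-i}$ may be used above. This yields feasible points $(w_1\vee x_1',x_2')$ and $(x_1',w_2\vee x_2')$, whose meet is $x'$. Hence $x'\in\mathbb K$ in this case too.

Every nonempty chain of safe points contains an increasing sequence that converges to the coordinatewise supremum of the chain. By Zorn's lemma there is a maximal safe point. No update changes it, so (7) proves a). The same inequality proves b).

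For c), the iterates are safe and increasing, so they converge to some $x'\in\mathbb K$. Let $x^l$ be the iterate just after the $l$th turn of player $i$. It satisfies (7). Given $a\in A_i(x'_{-i})$, lower hemicontinuity provides $a^l\in A_i(x^l_{-i})$ with $a^l\to a$. Passing to the limit in $f_i(x^l_{-i},a^l)\le f_i(x^l)+\varepsilon_i$ gives $R_i(x')\le\varepsilon_i$. □

### 4.2. Finite games

The *height* of a finite lattice is the largest number of strict increases along a chain. The height of $\{0,\dots,k\}^m$ is $km$.

The next proof applies Brouwer's theorem to a piecewise linear extension of a discrete map, as in [7], using the threshold extension of [8]. The map is chosen so that a player moves only when her regret is large. This yields one profile that is good for all players at once.

**Theorem 4.3.** Suppose that Assumption 2.1 holds, that $\mathbb K$ is finite, and that $A_i$ has height at most $h_i$, where $h_i\ge1$. Then there is $x\in\mathbb K$ such that
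$$R_i(x)\le\eta_i\left(1+\tfrac52\log_2h_i\right)\quad\text{for all }i.$$

*Proof.* Denote the right-hand side by $\varepsilon_i$. By Birkhoff's representation theorem, the finite distributive lattice $A_i$ is isomorphic to a sublattice of $\{0,1\}^{h_i}$. Assumption 2.1 is invariant under these isomorphisms, so all feasible vectors may be taken to be binary.

For $x\in\mathbb K$, let $g_i(x)$ be a best response to $x_{-i}$ if $R_i(x)>\varepsilon_i$, and let $g_i(x)=x_i$ otherwise. Define
$$g(x)=\frac1n\sum_{i=1}^n(x_{-i},g_i(x))\in\operatorname{conv}\mathbb K.$$

For $p\in\operatorname{conv}\mathbb K$ and $\theta\in(0,1]$, let $x(p,\theta)$ be the binary vector whose $j$th coordinate is 1 exactly when $p_j\ge\theta$. This vector belongs to $\mathbb K$. Indeed, if $p$ is the mean of a probability measure $\omega$ on $\mathbb K$, then comparison of coordinates gives
$$x(p,\theta)=\bigvee_{S\subset\mathbb K:\ \omega(S)\ge\theta}\ \bigwedge_{z\in S}z.$$
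Moreover, $x(p,\cdot)$ is decreasing and $\int_0^1x(p,\theta)\,d\theta=p$.

The map $p\mapsto\int_0^1g(x(p,\theta))\,d\theta$ sends $\operatorname{conv}\mathbb K$ into itself. It is continuous, because $x(p,\cdot)$ and $x(p',\cdot)$ differ on a set of measure at most $\|p-p'\|_1$. By Brouwer's theorem it has a fixed point. Hence there are a chain $z^1\le\dots\le z^T$ in $\mathbb K$ and positive weights $\lambda_t$ with $\sum_t\lambda_t(g(z^t)-z^t)=0$. In the coordinates of player $i$ this reads
$$\sum_{t=1}^T\lambda_t\left(g_i(z^t)-z_i^t\right)=0.\tag{8}$$

Suppose that $J=\{t:R_i(z^t)>\varepsilon_i\}$ is nonempty for some $i$. Let $\tau$ be distributed on $J$ proportionally to $\lambda$, and put $W=g_i(z^\tau)$. The terms of (8) outside $J$ vanish, so $\mathbb EW=\mathbb Ez_i^\tau$.

By Lemma 2.2, the hypotheses of Lemma 2.4 hold for
$$Q=\{(t,a):a\in A_i(z^t_{-i})\},\qquad F(t,a)=f_i(z_{-i}^t,a),\qquad a^t=z_i^t.$$
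Since $W$ is a best response to $z^\tau_{-i}$, that lemma gives $\mathbb ER_i(z^\tau)\le\varepsilon_i$. This contradicts the definition of $J$. Therefore every $z^t$ has the required property. □

### 4.3. Example

The following game forces player 1 to lose almost a whole defect at each of many scales, while any single comparison in (1) or (2) is violated at no more than one scale.

**Example 4.4.** Fix integers $m\ge1$ and $r\ge2$, and numbers $\delta,\gamma\ge0$. Let $M=m(\delta+\gamma)+1$.

For integers $u,v$, let $B(u)=\{w\in\mathbb Z:\lfloor w/r\rfloor=\lfloor u/r\rfloor\}$, and let $D(u,v)$ be the distance from $v$ to $B(u)$. Define
$$\kappa(u,v)=\frac{v-u-1}r+\mathbf 1\{v\le u\}+D(u,v).$$
Put $I_j=\{0,\dots,r^j-1\}$. For $y\in I_m$ and $0\le j\le m$, let $\pi_jy=\lfloor y/r^{m-j}\rfloor$, the number formed by the first $j$ of the $m$ digits of $y$ in base $r$.

Player 1 chooses $a\in I_1\times\dots\times I_m$, and player 2 chooses $y\in I_m$. The payoff of player 1 is $-\ell$, where
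$$\ell(y,a)=\delta\sum_{j=1}^{m-1}\kappa(\pi_ja_m,a_j)+\gamma\sum_{j=1}^m\kappa(\pi_jy,a_j)+M\sum_{j=1}^mD(\pi_jy,a_j).\tag{9}$$

For $v\in I_j$, consider the integer interval $J_j(v)=\{y\in I_m:\pi_jy=v\}$. Set $w_m=a_m$ and, for $j=m-1,\dots,1$, let $w_j$ be the point of $J_j(a_j)$ nearest to $w_{j+1}$. Put $\varphi(a)=w_1$. The payoff of player 2 is $-M(y-\varphi(a))^2$.

**Lemma 4.5.** In Example 4.4, player 1 has defects $(\delta,\gamma)$ and player 2 has defects $(0,0)$. At every joint strategy, some player has regret at least
$$\rho=\left(1-\frac1r\right)\left((m-1)\delta+m\gamma\right).$$

*Proof.* *Values of $\kappa$.* If $v>u$, then clearly $\kappa(u,v)\ge0$. If $v\le u$, then $u-v\le r-1+D(u,v)$, and again $\kappa(u,v)\ge0$. Also $\kappa(u,u)=1-1/r$.

Moreover, $\kappa(u,\cdot)$ vanishes at a point of $B(u)$. This point is $u+1$ if $u+1\in B(u)$, and $u-r+1$ otherwise.

*Mixed differences.* For $u<u'$ and $v<v'$, write
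$$\Delta\psi=\psi(u,v)+\psi(u',v')-\psi(u,v')-\psi(u',v).$$
The increment $\sigma(u,w)=D(u,w+1)-D(u,w)$ equals $-1$ for $w<\min B(u)$, equals $1$ for $w\ge\max B(u)$, and is zero otherwise. It is nonincreasing in $u$. Therefore
$$\Delta D=\sum_{w=v}^{v'-1}\left(\sigma(u',w)-\sigma(u,w)\right)\le0.$$
Furthermore,
$$\Delta\kappa=\mathbf 1\{v\le u<v'\}-\mathbf 1\{v\le u'<v'\}+\Delta D.$$
If $v\le u<v'$ and $u'\notin B(u)$, then the term $w=u$ in $\Delta D$ is at most $-1$. It follows that
$$\Delta\kappa\le\mathbf 1\{u'\in B(u)\}.\tag{10}$$

*Defects.* Consider two strategies $a,a'$ of player 1 with $a_m\le a'_m$. In the expression
$$\ell(y,a\wedge a')+\ell(y,a\vee a')-\ell(y,a)-\ell(y,a'),$$
the last two sums of (9) cancel. The $j$th term of the first sum contributes zero unless $\pi_ja_m<\pi_ja'_m$ and $a_j>a_j'$, in which case it contributes $\delta\Delta\kappa$. By (10), this is at most $\delta$. It can be positive only if $\pi_{j-1}a_m=\pi_{j-1}a_m'$ as well, that is, only if $j$ is the first digit at which $a_m$ and $a_m'$ differ. This proves (1).

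For $y\le y'$ and $a\le a'$, the first sum of (9) has mixed difference zero, and the third has nonpositive mixed difference. By (10), the second contributes at most $\gamma$, through the first digit at which $y$ and $y'$ differ. This proves (2).

Both endpoints of $J_j(v)$ increase with $v$, so $\varphi$ is increasing. Hence the payoff of player 2 has increasing differences. It satisfies (1) with defect zero because $y$ is scalar.

*Regrets.* For each $y$, $\min_a\ell(y,a)=0$. Indeed, $\ell\ge0$, and each $a_j$ can be chosen in $B(\pi_jy)$ with $\kappa(\pi_jy,a_j)=0$. For this choice $\pi_ja_m=\pi_jy$ for $j<m$, so all the terms of (9) vanish. Thus the regret of player 1 is $\ell(y,a)$.

If $y\ne\varphi(a)$, or if $a_j\notin B(\pi_jy)$ for some $j$, then one of the regrets is at least $M>\rho$. In the remaining case,
$$w_1=y\qquad\text{and}\qquad\lfloor a_j/r\rfloor=\pi_{j-1}y\quad\text{for all }j.$$
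Suppose that $w_j=y$. Since $w_j\in J_j(a_j)$, it follows that $a_j=\pi_jy$. If $j<m$, then $\lfloor a_{j+1}/r\rfloor=a_j$, so $w_{j+1}\in J_{j+1}(a_{j+1})\subset J_j(a_j)$. Hence $w_{j+1}=w_j=y$.

By induction, $a_j=\pi_jy$ for all $j$, and in particular $a_m=y$. Every $\kappa$ in (9) then equals $1-1/r$ and every $D$ in the third sum is zero. Thus $\ell(y,a)=\rho$. □

Letting $r\to\infty$ shows that the bound in Theorem 4.2 is optimal. Taking $m=2$, $\gamma=0$ and any $\delta>0$ gives a finite superadditive game without a pure equilibrium point.

### 4.4. Games on grids

Fix $\delta,\gamma\ge0$ and put $\eta=\delta+\gamma$. Consider all games, with any number of players, that satisfy Assumption 2.1 with defects $(\delta,\gamma)$ and have $A_i\subset G=\{0,\dots,k\}^m$ for all $i$, where $k\ge1$.

Let $E(m,k)$ be the infimum of the numbers $\varepsilon$ such that each of these games has an $\varepsilon$-equilibrium. Let $S(m,k)$ be the infimum of the numbers $\varepsilon$ such that, in each of these games, every player has an increasing response with regret at most $\varepsilon$ everywhere.

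**Corollary 4.6.**

a) For every $m\ge1$, $\ \lim_{k\to\infty}E(m,k)=(m-1)\delta+m\gamma$.

b) For $m\ge4$, $k\ge1$ and $L=\min\{m,\log_2(km)\}$,
$$\frac{\eta L}{12}\le E(m,k)\le3\eta L.$$

c) For $m\ge2$ and $k\ge1$,
$$\frac{\eta m}{24}\le S(m,k)\le\eta m.$$

All the lower bounds hold already for two-player games with $\mathbb K=G\times G$.

*Proof.* The upper bounds follow from Theorems 4.2, 4.3 and 3.1. In b), use that $1+\frac52\log_2(km)\le3\log_2(km)$ for $km\ge4$.

For the lower bounds, observe that a chain with $N+1$ elements embeds in $\{0,\dots,k\}^{\lceil N/k\rceil}$ as a sublattice containing the greatest element. Products of chains are embedded by using disjoint groups of coordinates and setting the unused coordinates equal to $k$. Lemma 2.3 then extends the game to $G\times G$.

a) If $k\ge r^m-1$, Example 4.4 embeds in this way. Apply Lemma 4.5 and let $r\to\infty$.

b) Use Example 4.4 with $r=2$ and dimension $d=\max\{2,\lfloor L/2\rfloor\}$. Observe that $d\ge L/3$. The embedding requires
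$$\sum_{j=1}^d\left\lceil\frac{2^j-1}k\right\rceil\le m.$$
For $d=2$ the sum is at most $4$. For $d\ge3$ one has $d\le m/2$ and $km\ge64$, so $2^{d+1}\le2\sqrt{km}\le km/2$. The sum is then at most $d+2^{d+1}/k\le m$. By Lemma 4.5,
$$E(m,k)\ge\tfrac12\left((d-1)\delta+d\gamma\right)\ge\frac{\eta d}4\ge\frac{\eta L}{12}.$$

c) Embed Example 3.2 with $d=\lfloor m/2\rfloor\ge m/3$. If $s$ is an increasing response in the extended game, then $y\mapsto\overline{s(y)}$ is an increasing response in the original game, and its regret is no larger. Apply Lemma 3.3. □

**Remark 4.7.** The constants in b) and c) have not been optimized. Also, the proof of Theorem 4.3 does not supply an efficient algorithm. Whether its logarithmic regret can be reached with polynomially many best-response computations is not settled here.
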